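\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cube}{\{0,1\}^n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Deep Boltzmann Machines Need Exponential Time\\ to Complete Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boltzmann machine answers a conditional query by clamping some visible units and running its Gibbs sampler on the others. We determine how long this takes on the best possible machine, with no restriction on depth, width, or weights. For a random data set of $2^{Rn}$ patterns on $n$ bits, the optimal number of sweeps is exponential in $n$, and we find the exact exponent. For the worst target, error $\epsilon$, and $k\leq n^{1/3}/2$ clamped units, it is $2^k(n/\epsilon)\log(1/\epsilon)$, up to a factor polynomial in $k$. Thus every distribution can be generated in few sweeps, but clamping is in general hardly better than rejection sampling. The lower bounds use no complexity assumptions. They extend to every target with many well separated modes and give an exponential separation from feedforward networks. The obstacle disappears when the machine is told which of its units are clamped.
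\end{abstract}

\section{Introduction}

A recurring question about stochastic neural networks is what one gains by making the connections undirected. The classical answer is inference. A feedforward network has designated inputs and outputs, whereas in a Boltzmann machine any set of visible units can serve as the input. One clamps these units, lets the rest of the network come to equilibrium, and reads off a completion of the partial pattern \citep{AHS}. A single machine thereby holds all conditional distributions of its target.

On the level of representation this picture is well founded. A deep Boltzmann machine (DBM) \citep{SH} has its units arranged in layers, with interactions between consecutive layers. \citet{M15} proved that DBMs approximate every distribution, and hence every conditional distribution among the visible units, even when all layers have the size of the visible one. He did so in order to test the intuition that undirected networks, in which information can travel in both directions, are more powerful than directed ones. His construction uses very large weights and says nothing about the time needed to reach the conditionals. Of course, a given machine may be slow. But a target has many approximate representations, and one might hope that with enough hidden units one of them is fast.

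In this paper we show that this hope is justified for generation and false for inference. With nothing clamped, every distribution on $n$ bits is sampled to accuracy $\epsilon$ by some DBM in $O((n/\epsilon)\log(1/\epsilon))$ sweeps, and this is optimal. Each clamped unit can then double the time, for all machines at once. For random data we determine the exact exponential rate for every fraction of clamped units. These bounds make the ``mixing--expressivity tradeoff'' discussed by \citet{Jel} quantitative.

The reason for the slowdown is as follows. A machine can connect its modes by spending probability $\epsilon$ on paths between them. A path that leaves a stored pattern flips some units, and it is of no use if one of them is clamped. The equilibrium distribution does not depend on which units are clamped, so the same budget must serve all possible choices. As long as the pattern can be recognized from the current state, the paths that serve a typical choice carry an exponentially small share of the budget. Hidden units cannot help to cross this bottleneck.

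We now place the results among earlier ones. Universal approximation has been studied for narrow belief networks \citep{SuH}, stochastic feedforward networks \citep{MM}, and conditional restricted Boltzmann machines \citep{MAG}. Efficient representation has been studied by \citet{Mar} and \citet{RD}. These works do not bound the time to reach equilibrium. That time has been analyzed for particular families of machines \citep{Kwon,FGY}, and \citet{GKZ} compare layerwise with single-site updates. Closest to us in spirit, \citet{RCM} argue by a mean-field analysis that the Gibbs sampler of a restricted Boltzmann machine is no faster than a local sampler for its visible marginal. Under complexity assumptions it is hard to simulate a given machine \citep{LS}, and hard to condition a given diffusion model \citep{Gup}. Here, in contrast, the machine is chosen optimally for the target, and the lower bounds apply even when the conditionals are computationally easy.

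Several of our tools are borrowed. That randomly frozen particles can slow down a system is known in the physics of glasses \citep{CB}. The comparison of a mixture of product distributions with single-site dynamics is of the kind used by \citet{EKZ}. We also use the list decodability of random codes \citep{Eli} and the method of flows \citep{Sin}. Our machines build simulated tempering \citep{MP} and multicanonical weights \citep{BN} into the energy function. They use geometrically graded weights, as in \citet{Orp}, and a unary clock, as in \citet{KSV}.

Section~\ref{sec:def} defines the completion time and Section~\ref{sec:results} states the results. The lower bounds are proved in Section~\ref{sec:lower}, and the machines that match them are constructed in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Definitions}
\label{sec:def}

A DBM with $n$ visible units has binary layers $z_0=v\in\cube$ and $z_1,\ldots,z_L$, of arbitrary number and sizes. Its joint distribution is proportional to $e^{G(z)}$, where
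\begin{equation}
G(z)=\sum_{l=0}^{L-1}z_l^\top W_l z_{l+1}+\sum_{l=0}^L z_l^\top\beta_l+\text{const}.
\label{eq:dbm}
\end{equation}
We write $p$ for the marginal distribution of $v$.

A \emph{cue} consists of a set $S\subseteq\{1,\ldots,n\}$ and values $y\in\{0,1\}^S$. It determines the \emph{face} $F=\{v\colon v_S=y\}$. A \emph{sweep} of the clamped Gibbs sampler resamples the odd layers given the even ones, and then the even layers, except for $v_S$, given the odd ones. We denote by $P_S^t(z)$ the distribution of the visible layer after $t$ sweeps from the state $z$.

We write $\|\cdot\|$ for total variation distance, $d$ for Hamming distance, and $d_S$ for Hamming distance on the coordinates in $S$. An \emph{edge} is a pair of states at distance one, and its \emph{direction} is the coordinate in which they differ. For a target distribution $q$ on $\cube$, let $q_S$ be its marginal on $S$. A machine \emph{completes $q$ from $k$ units in time $t$ with error $\epsilon$} if
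\begin{equation}
\sum_y q_S(y)\max_{z\colon v_S=y}\big\|P_S^t(z)-q(\cdot|y)\big\|\leq\epsilon,\quad\text{for all $S$ with $|S|\leq k$}.
\label{eq:complete}
\end{equation}
The \emph{completion time} $T_k(q,\epsilon)$ is the least $t\geq1$ for which some DBM does so. It is nondecreasing in $k$. A sweep counts as one step, however large the machine is. Taking $S=\emptyset$ and starting in equilibrium, we see that \eqref{eq:complete} implies $\|p-q\|\leq\epsilon$.

A \emph{data set} is a list of $K$ \emph{patterns} in $\cube$, and its \emph{empirical distribution} gives weight $1/K$ to each. It is \emph{random} if the patterns are independent and uniform. The binary entropy function, in bits, is denoted by $H$. Throughout, $0<\epsilon\leq1/36$.

\section{Pattern Completion}
\label{sec:results}

Our main theorem gives the completion time of almost every data set of a given rate.

\begin{theorem}
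\label{thm:main}
Fix $0<R<1$, $0<\kappa\leq1$, and $\epsilon$. Let $q$ be the empirical distribution of a random data set of $\lceil2^{Rn}\rceil$ patterns. With probability tending to one,
\[
T_{\lfloor\kappa n\rfloor}(q,\epsilon)=2^{(\psi+o(1))n},\qquad
\psi=H(\delta)-(1-\bar\kappa)\,H\Big(\frac{\delta}{1-\bar\kappa}\Big)>0,
\]
where $\bar\kappa=\min\{\kappa,R\}$ and $\delta\in(0,1/2)$ is defined by $H(\delta)=1-R$.
\end{theorem}

Note that $2\delta<H(\delta)\leq1-\bar\kappa$. For $R=1/2$ and unrestricted cues, $\psi\approx0.12$. When few units are clamped we can treat all targets, and also determine the dependence on $n$ and $\epsilon$.

\begin{theorem}
\label{thm:minimax}
There are absolute constants $c,C,n_0>0$ such that, for $n\geq n_0$ and $0\leq k\leq n^{1/3}/2$,
\[
c\,\frac{2^k}{(k+1)^4}\,\frac n\epsilon\log\frac1\epsilon
\;\leq\;\max_q T_k(q,\epsilon)\;\leq\;
C\,2^k\,\frac n\epsilon\log\frac1\epsilon .
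\]
The upper bound holds for all $k\leq n$, with two hidden layers of $O(\sqrt n\,|\supp q|)$ units.
\end{theorem}

For $k=0$ the two bounds agree up to a constant. For $k>0$, compare them with rejection sampling, which draws unconditional samples until one matches the cue. Averaged over $y\sim q_S$, this takes at most $2^k$ samples. In the worst case, clamping therefore saves only a factor polynomial in $k$.

The slowdown does not require the patterns to be random or free of noise.

\begin{theorem}
\label{thm:modes}
Let $q$ be supported on Hamming balls of integer radius $r$ whose centers are more than $8r$ apart. If each ball has probability at most $2^{-k-3}$, and $2kr^2\geq n^2$, then
\[
T_k(q,\epsilon)\geq\frac{r}{16\epsilon}\exp(2kr^2/n^2).
\]
\end{theorem}

\begin{corollary}
\label{cor:ff}
There are explicit distributions $q_n$ on $\cube$ with $T_n(q_n,\epsilon)\geq2^{\Omega(n)}$, for which a stochastic feedforward network with $n^{O(1)}$ units, given any cue $(S,y)$ of positive probability, samples $q_n(\cdot|y)$ to any desired accuracy.
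\end{corollary}

The feedforward network receives the set $S$ as part of its input, as do the masked networks of \citet{UML}. This information accounts for the exponential gap in time.

\begin{proposition}
\label{prop:mask}
Suppose that $n$ additional visible units are clamped to the indicator vector of $S$. Then, for every $q$, some DBM satisfies \eqref{eq:complete} with $k=n$ and $t=O((n/\epsilon)\log(1/\epsilon))$.
\end{proposition}

The next two sections prove the theorems. One estimate, Corollary~\ref{cor:ff}, and Proposition~\ref{prop:mask} are proved in the Supplementary Material.

\section{Bottleneck Analysis}
\label{sec:lower}

\subsection{Eliminating the hidden units}

We first bound the speed of a machine in terms of its visible marginal alone. For a function $f$ on $\cube$ let
\[
\Ecal_S(f)=\sum_{\{u,v\}}\min\{p(u),p(v)\}\,(f(u)-f(v))^2,
\]
where the sum is over the edges with direction outside $S$.

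\begin{proposition}
\label{prop:test}
Suppose that a DBM completes $q$ from $k$ units in time $t$ with error $\epsilon$. Let $S$ be a uniformly random set of size $k$, and let $f\colon\cube\to[-1,1]$ be a random function that may depend on $S$. Given $(S,f)$, draw $X$ from $q$ and then $X'$ from $q(\cdot|X_S)$. Put $\sigma=\E f(X)^2$ and $\chi=\E f(X)f(X')$, and let $D\geq\E\,\Ecal_S(f)$. Then
\begin{enumerate}
\item[(i)] $tD\geq\sigma-\chi-5\epsilon$;
\item[(ii)] if $\sigma\geq3/4$, $\chi=0$, and $D\leq1/4$, then $tD\geq\frac14\log(1/\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Draw a state from the joint distribution of the machine, independently of $(S,f)$. Clamp the units in $S$ at their current values and run the sampler. Let $V_0,V_1,\ldots$ be the visible states and put $A_j=\E f(V_0)f(V_j)$.

Given $(S,f)$, the law of $(V_0,V_t)$ is within $2\epsilon$ of that of $(X,X')$. Indeed, replacing the law of $V_0$ by $q$ costs $\epsilon$, and then replacing the conditional law of $V_t$ costs another $\epsilon$, by \eqref{eq:complete}. Hence
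\begin{equation}
A_0\geq\sigma-\epsilon,\qquad A_t\leq\chi+4\epsilon.
\label{eq:ends}
\end{equation}

Let $\Pi$ be conditional expectation given the even layers, and $\Pi'$ conditional expectation given the odd layers and $v_S$. These are orthogonal projections in $L^2$ of the joint distribution, and $A_j=\E\langle f,(\Pi\Pi'\Pi)^jf\rangle$. By the spectral theorem, $A_j=\int\lambda^j\,d\nu(\lambda)$ for a positive measure $\nu$ on $[0,1]$. The inequality $1-\lambda^t\leq t(1-\lambda)$ and Jensen's inequality give
\begin{equation}
A_0-A_t\leq t(A_0-A_1),\qquad A_t/A_0\geq(A_1/A_0)^t.
\label{eq:spectral}
\end{equation}
Given the odd layers, the visible units are independent. The Efron--Stein inequality \citep{ES} bounds the variance of a function of independent variables by the sum of its expected variances in the single variables. Together with the law of total variance, it yields
\[
A_0-A_1=\E\Var(f\,|\,\text{odd},v_S)
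\leq\E\sum_{i\notin S}\Var(f\,|\,\text{odd},v_{-i})
\leq\E\sum_{i\notin S}\Var(f\,|\,v_{-i})\leq D.
\]
In the last step, an edge $\{u,v\}$ contributes $(f(u)-f(v))^2\,p(u)p(v)/(p(u)+p(v))$.

Statement (i) now follows from \eqref{eq:ends} and \eqref{eq:spectral}. In (ii) we have $A_0\geq2/3$, so that
$e^{-2tD}\leq(1-\frac32D)^t\leq A_t/A_0\leq6\epsilon\leq\sqrt\epsilon$.
\end{proof}

\subsection{Leaving a stored pattern}

Call a pattern of a data set \emph{$r$-isolated} if all other entries of the list are at distance greater than $r$ from it.

\begin{proposition}
\label{prop:data}
Let $q$ be the empirical distribution of $K\geq2^{k+3}$ patterns, and let $0\leq r'<r$ be integers. Suppose that at least $7K/8$ patterns are $r$-isolated, and that every ball of radius $r$ contains at most $\ell$ patterns. If
\[
\frac{2n\ell}{(r-r')^2}\binom{n-r'}{k}\Big/\binom nk\;\leq\;\gamma\;\leq\;1,
\qquad\text{then}\qquad
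T_k(q,\epsilon)\geq\frac{\log(1/\epsilon)}{4\gamma\epsilon}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
Given $S$, pair up the isolated patterns within each of the $2^k$ faces, leaving out at most one per face. Give the two members of each pair opposite signs $\zeta_x=\pm1$, uniformly at random and independently between pairs. Put $\zeta_x=0$ for all other patterns. Let $\phi$ equal $1$ on $[0,r']$ and $0$ on $[r,\infty)$, and be linear in between. Define $f(v)$ by truncating
\[
\sum_{x\colon x_S=v_S}\zeta_x\,\phi(d(v,x))
\]
to the interval $[-1,1]$. By isolation, $f(x)=\zeta_x$ for every pattern $x$. Hence $\sigma\geq7/8-2^k/K\geq3/4$. The mean of $f$ under each $q(\cdot|y)$ is zero, so $\chi=0$.

Consider an edge $\{u,v\}$ with direction outside $S$. Truncation does not increase differences, so the mean of $(f(u)-f(v))^2$ over the signs is at most
\[
2\sum_{x\text{ isolated},\ x_S=u_S}\big(\phi(d(u,x))-\phi(d(v,x))\big)^2.
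\]
A nonzero summand equals $(r-r')^{-2}$. We charge it to the endpoint farther from $x$, say $u$, which satisfies $r'<d(u,x)\leq r$. Each state lies on $n$ edges, and therefore
\[
\E\,\Ecal_S(f)\leq\frac{2n}{(r-r')^2}\sum_u p(u)
\sum_{\substack{x\text{ isolated}\\ r'<d(u,x)\leq r}}\Pr(x_S=u_S).
\]
The inner sum has at most $\ell$ terms. Each is at most $\binom{n-r'}k/\binom nk$, since $S$ must avoid the coordinates where $u$ and $x$ differ. By isolation, the states $u$ that contribute lie outside $\supp q$, so their total probability under $p$ is at most $\epsilon$. Proposition~\ref{prop:test}(ii) applies with $D=\gamma\epsilon$.
\end{proof}

\subsection{Proofs of the lower bounds}

Suppose that a fixed ball of radius $r$ contains on average $\mu$ patterns of a random data set. By the union bound, a given pattern fails to be $r$-isolated with probability at most $\mu$, and some ball contains $\ell$ or more patterns with probability at most $2^n\mu^\ell$.

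\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By monotonicity it suffices to treat $k=\min\{\lfloor\kappa n\rfloor,\lfloor Rn\rfloor-3\}$. Take the largest $r$ with $\mu\leq1/n$, so that $r=(\delta+o(1))n$. With probability tending to one, at least $7K/8$ patterns are $r$-isolated, by Markov's inequality, and we may take $\ell=n$. With $r'=r-1$, Proposition~\ref{prop:data} applies with
\[
\gamma=2n^2\binom{n-r'}k\Big/\binom nk=2n^2\binom{n-k}{r'}\Big/\binom n{r'}=2^{-(\psi+o(1))n}.
\]
The ratio of binomial coefficients is at most $(1-k/n)^{r'}$. Hence $\psi>0$, and $\gamma\leq1$ for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Take $K=2^{k+3}$ random patterns and put
\[
\eta=\frac1{k+4},\qquad r=\lfloor(1-\eta)n/2\rfloor,\qquad r'=\lceil(1-2\eta)n/2\rceil,\qquad\ell=4/\eta^2.
\]
For large $n$ we have $(k+4)^3\leq n/4$, and so $K\leq\frac14e^{\eta^2n/4}$ and $r-r'\geq\eta n/4$. Hoeffding's inequality gives $\mu\leq Ke^{-\eta^2n/2}$. Thus $K\mu\leq1/16$ and $2^n\mu^\ell\leq(2/e)^n$. It follows that there is a data set with all patterns $r$-isolated and at most $\ell$ patterns in each ball. Moreover,
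\[
\binom{n-r'}k\Big/\binom nk\leq2^{-k}(1+2\eta)^k\leq e^22^{-k}.
\]
Apply Proposition~\ref{prop:data} with $\gamma=128e^2(k+4)^42^{-k}/n$. For large $n$ this is at most one, uniformly in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Put $\xi=\exp(-2kr^2/n^2)\leq1/e$. For fixed $v$ and $x$, the distance $d_S(v,x)$ has mean $k\,d(v,x)/n$. It deviates from this by $kr/n$ or more in a given direction with probability at most $\xi$, by the inequality of \citet{Hoe} for sampling without replacement.

Give the centers $x$ independent uniform signs $\zeta_x$. Let $\phi$ equal $1$ on $[0,3r]$ and $0$ on $[4r,\infty)$, and be linear in between. Put
\[
f(v)=\sum_{x\colon d_S(v,x)\leq2kr/n}\zeta_x\,\phi(d(v,x)).
\]
The balls of radius $4r$ are disjoint, so $|f|\leq1$. The deviation bound gives $\sigma\geq1-\xi$. Averaging over the signs shows that $\chi$ is at most the probability that $X$ and $X'$ lie in the same ball $B$. With $F$ ranging over the faces of positive probability, this is the mean of
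\[
\sum_F\sum_B\frac{q(B\cap F)^2}{q(F)}\leq\sum_F\max_Bq(B)\leq\frac18.
\]
If $f$ changes along an edge with direction outside $S$, it changes by $1/r$. The outer endpoint $u$ then satisfies $3r<d(u,x)\leq4r$ and $d_S(u,x)\leq2kr/n$, for a unique center $x$. Such a state lies outside $\supp q$, has at most $4r$ edges towards $x$, and meets the second condition with probability at most $\xi$. We may therefore take $D=4\epsilon\xi/r$. Proposition~\ref{prop:test}(i) gives $tD\geq1-1/e-1/8-5/36>1/4$.
\end{proof}

\section{Optimal Machines}
\label{sec:upper}

All machines in this section have two hidden layers. Under the clamped sampler, the successive states of the first hidden layer form a reversible Markov chain with nonnegative eigenvalues, for the same reason as in Proposition~\ref{prop:test}. We call it the \emph{hidden chain}. The visible layer is drawn given the first hidden layer, so it is at least as close to equilibrium as the hidden chain. We will also use the following consequence of the triangle inequality:
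\begin{equation}
\sum_yq_S(y)\,\|p(\cdot|y)-q(\cdot|y)\|\leq2\|p-q\|.
\label{eq:cond}
\end{equation}

\subsection{Hard constraints}

A \emph{constrained machine} consists of functions $G,\Phi_1,\ldots,\Phi_I$ of the form \eqref{eq:dbm}. We call the $\Phi_j$ \emph{penalties} and require, for each $j$, two properties of every state with $\Phi_1=\cdots=\Phi_{j-1}=0$:
\begin{itemize}
\item It has $\Phi_j\geq0$.
\item It can be \emph{repaired}, that is, turned into a state with $\Phi_1=\cdots=\Phi_j=0$, by changing a single hidden layer, whose index depends only on $j$.
\end{itemize}
A state is \emph{legal} if all penalties vanish. The distribution of the constrained machine is proportional to $e^G$ on the legal states.

\begin{proposition}
\label{prop:hard}
As $M\to\infty$, the clamped sampler of the DBM with exponent $G-\sum_jM^{I+1-j}\Phi_j$ converges to a sampler that reaches a legal state within $I$ sweeps, from every initial state. From then on it is the clamped Gibbs sampler of the constrained machine.
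\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
In the limit, a half-sweep chooses among those values of the updated units that minimize $(\Phi_1,\ldots,\Phi_I)$ lexicographically, with probabilities proportional to $e^G$. By the first property, if some choice makes $\Phi_1,\ldots,\Phi_j$ vanish, then every minimizer does. In particular, once these penalties vanish, they continue to do so. By the second property, each sweep extends the vanishing initial segment by at least one. From a legal state, the minimizers are exactly the legal choices.
\end{proof}

Condition \eqref{eq:complete} involves finitely many states and sweeps. It therefore suffices to verify it with strict inequality for the limiting sampler.

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}
\label{sec:ladder}

We connect each $x\in\supp q$ to the uniform distribution by a ladder of product distributions. Let $J=\lceil\sqrt n\rceil$ and $\Lambda=64J/\epsilon$. Put $\rho_j=\sin(j\theta)$, with $\theta<\pi/(2J)$ so close to $\pi/(2J)$ that $n(1-\rho_J)/2\leq\epsilon/16$. For $0\leq j\leq J$, let $\pi_{x,j}$ be the product distribution in which each bit agrees with $x$ with probability $(1+\rho_j)/2$.

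\paragraph{The machine.}
The first hidden layer has units $a_{x,1},\ldots,a_{x,J}$ and the second has units $b_{x,1},\ldots,b_{x,J+1}$, for each $x$. Since $\log\pi_{x,j}(v)$ is affine in $v$, we may take
\[
G=\sum_x\Big(b_{x,1}\log q(x)+b_{x,J+1}\log\Lambda+\sum_{j=1}^Ja_{x,j}\log\frac{\pi_{x,j}(v)}{\pi_{x,j-1}(v)}\Big).
\]
The penalties are
\begin{gather*}
\Phi_1=\sum_xa_{x,1}\Big(1-b_{x,1}+\sum_{x'\neq x}b_{x',1}\Big),\\
\Phi_{2j}=\sum_xb_{x,j+1}(1-a_{x,j})\quad(1\leq j\leq J),\qquad
\Phi_{2j-1}=\sum_xa_{x,j}(1-b_{x,j})\quad(2\leq j\leq J).
\end{gather*}
Each is nonnegative and is repaired by switching off its leading factors, which occur in no earlier penalty.

In a legal state, $b_{x,1}\geq a_{x,1}\geq b_{x,2}\geq\cdots\geq b_{x,J+1}$, and $a_{x,1}=1$ forces $b_{x',1}=0$ for all $x'\neq x$. So the first hidden layer is either zero, a state we call $o$, or it has exactly $a_{x,1},\ldots,a_{x,j}$ active, a state we call $(x,j)$. We also write $(x,0)=o$. Summing out the other layers gives weight $\prod_x(1+q(x))\leq e$ to $o$, weight $2q(x)$ to $(x,j)$ for $0<j<J$, and weight $(1+\Lambda)q(x)$ to $(x,J)$. Given $(x,j)$, the visible layer has distribution $\pi_{x,j}$. Hence $\|p-q\|\leq3J/\Lambda+\epsilon/16\leq\epsilon/8$.

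\paragraph{Returning to $o$.}
Fix a cue with $|S|\leq k$ and face $F$. Clamping multiplies the weight of $(x,j)$ by $g_j=\pi_{x,j}(F)$. This is a product of $|S|$ factors $(1\pm\rho_j)/2$, and so
\begin{equation}
g_i\leq2^kg_j\quad\text{for all } i\geq j.
\label{eq:ratio}
\end{equation}
The first hidden layer can change only when the active units of the second are exactly $b_{x,1},\ldots,b_{x,j}$, for some $x$ and $1\leq j\leq J$. It then chooses between $(x,j-1)$ and $(x,j)$. Thus the hidden chain is a walk on a tree with root $o$. The flow across this edge, that is, weight times transition probability, is
\[
q(x)\sum_{v\in F}\frac{\pi_{x,j-1}(v)\,\pi_{x,j}(v)}{\pi_{x,j-1}(v)+\pi_{x,j}(v)}
\geq q(x)\min\{g_{j-1},g_j\}\cdot\frac12\Big(\sum_{v\in F}\sqrt{\pi_{x,j-1}(v|F)\,\pi_{x,j}(v|F)}\Big)^2,
\]
by the Cauchy--Schwarz inequality. The last sum factorizes over the free units. Using $\sqrt{1\pm\sin\alpha}=\cos\frac\alpha2\pm\sin\frac\alpha2$, it equals $\cos(\theta/2)^{n-|S|}\geq1-n\theta^2/8\geq2/3$.

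On a tree, the mean time to cross an edge towards the root is the weight of the subtree beyond that edge divided by the flow. By \eqref{eq:ratio} this is at most $\frac92 2^k(2J+\Lambda)$. So from every state the mean time to reach $o$ is at most
\[
t_o=\big\lceil\tfrac92\,2^kJ(2J+\Lambda)\big\rceil=O(2^kn/\epsilon).
\]

\paragraph{Reaching equilibrium.}
Let $P$ be the transition matrix of the hidden chain and $\mu$ its stationary distribution. The mean time to reach $o$ from $\mu$ equals $\sum_{s\geq0}(P^s(o,o)/\mu(o)-1)$ \citep[Lemma~2.11]{AF}. The terms are nonnegative and nonincreasing, because the eigenvalues are nonnegative. By the Cauchy--Schwarz inequality and reversibility,
\[
4\|P^s(o,\cdot)-\mu\|^2\leq P^{2s}(o,o)/\mu(o)-1\leq t_o/(2s).
\]
Thus $\|P^s(o,\cdot)-\mu\|\leq1/8$ for $s\geq8t_o$. From any state, $o$ is reached within $8t_o$ steps with probability at least $7/8$. The worst distance to $\mu$ is therefore at most $1/4$ after $16t_o$ steps, and hence at most $2^{-l}$ after $16t_ol$ steps \citep[Section~4.5]{LP}. Take $l=\lceil\log_2(4/\epsilon)\rceil$ and add the $2J$ sweeps of Proposition~\ref{prop:hard}. By \eqref{eq:cond}, the left side of \eqref{eq:complete} is at most $\epsilon/2$. \qed

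\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Ladders that descend all the way to the uniform distribution are wasteful for large data sets, since the neighborhoods of different patterns merge much earlier. To exploit this we prove a converse to the comparison in Proposition~\ref{prop:test}. We say that a positive measure $p$ has \emph{Poincar\'e constant} $\tau\geq1$ on a face $F$ if, for all functions $f$,
\[
\min_{c\in\mathbb R}\sum_{v\in F}p(v)(f(v)-c)^2\leq\tau\sum_{\text{edges }\{u,v\}\subseteq F}\min\{p(u),p(v)\}\,(f(u)-f(v))^2.
\]

\begin{proposition}
\label{prop:emulate}
Let $n\geq2$ and $N$ be integers, and let $p\geq2^{-N}$ be a distribution on $\cube$. There is a constrained machine with $O(nN)$ penalties and visible marginal $p$ that has the following property. On every face where $p$ has Poincar\'e constant $\tau$, its hidden chain is within $\epsilon$ of equilibrium after $\tau(nN)^{O(1)}\log(1/\epsilon)$ sweeps, from every legal state.
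\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:emulate}]
We split $p(v)$ into $N$ bounded factors, each held by a hidden unit that leaves one visible coordinate free. A clock passes the factors, one at a time, from each coordinate to the next.

Define $g(v)\in[1/2,1]$ by $g(v)^N(1+g(v))=2p(v)$. For $1\leq j\leq nN$, the first hidden layer has a unit $a_{j,e}$ for each edge $e$ of direction $\lceil j/N\rceil$. Put $G=\sum_{j,e}a_{j,e}\lambda_e(v)$, where $\lambda_e$ is an affine function that agrees with $\log g$ on $e$. The first penalty is $\sum_{j,e}a_{j,e}\,d(v,e)$; note that the distance to an edge is affine in $v$. It is repaired by switching off all $a_{j,e}$. When it vanishes, each $A_j=\sum_ea_{j,e}$ is $0$ or $1$, the pair $(v,A)$ determines all $a_{j,e}$, and $e^G=g(v)^{|A|}$.

Let $B=2(n-1)N$ and define a path $A^0,\ldots,A^B$ in $\{0,1\}^{nN}$ by letting $A^{2l}$ and $A^{2l+1}$ be the indicator vectors of $(l,l+N]$ and $(l,l+N+1]$. Let $D_l(A)$ be the affine function giving the distance from $A$ to the edge $\{A^{l-1},A^l\}$. The clock has units $b_1,\ldots,b_{2B-3}$. Those of odd index lie in the second hidden layer and the others in the first. We append the penalties $b_{s+1}(1-b_s)$, in increasing order of $s$, each repaired by switching off $b_{s+1}$. The last penalty is
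\[
D_1(A)+\sum_{l=1}^{B-1}b_{2l-1}\big(D_{l+1}(A)-D_l(A)\big).
\]
When the earlier penalties vanish, the clock consists of $s$ ones followed by zeros, and this expression equals $D_{1+\lceil s/2\rceil}(A)\geq0$. It is repaired by resetting the units $a_{j,e}$.

The legal states correspond to the pairs $(v,\omega)$, where $\omega=(s,A)$ ranges over a set $\Omega$ of size at most $8nN$. For each $s$ there are two choices of $A$, with $|A|=N$ and $|A|=N+1$. Hence $(v,\omega)$ has probability $g(v)^{|A|}/|\Omega|\geq\frac23p(v)/|\Omega|$, and the visible marginal is $p$. Changes of one hidden unit make $\Omega$ a connected graph of degree at most three. For each coordinate $i$, choose $\omega_i\in\Omega$ with $A$ the indicator vector of $((i-1)N,iN]$. If $\{u,v\}$ is an edge of direction $i$, then $(u,\omega_i)$ and $(v,\omega_i)$ have the same hidden layers.

Now condition on a face $F$, and let $f$ be a function of the first hidden layer. The Dirichlet form of the hidden chain is $\mathcal D=\E\Var(f\,|\,\text{even layers})$. Let $Q(v)$ be the sum of $(f(v,\omega)-f(v,\omega'))^2$ over the edges of $\Omega$. In each nonzero term the two states have the same even layers. Comparing both values with their common conditional mean, and using the degree bound, gives $\E Q\leq9|\Omega|\mathcal D$. By connectivity,
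\[
(f(v,\omega)-f(v,\omega'))^2\leq|\Omega|\,Q(v)\quad\text{for all }\omega,\omega'\in\Omega.
\]
Put $f_1(v)=f(v,\omega_1)$. For an edge $\{u,v\}$ of direction $i$, passing through $\omega_i$ shows that $(f_1(u)-f_1(v))^2\leq2|\Omega|(Q(u)+Q(v))$. Thus $\Var f_1\leq2\tau n|\Omega|\,\E Q$, and
\[
\Var f\leq2\E(f-f_1)^2+2\Var f_1\leq18|\Omega|^2(1+2n\tau)\,\mathcal D.
\]
So the spectral gap is at least $1/(18|\Omega|^2(1+2n\tau))$. For a reversible chain with nonnegative eigenvalues, the distance to equilibrium after $t$ steps is at most $e^{-t\cdot\mathrm{gap}}$ divided by the least stationary probability \citep[Section~12.2]{LP}. Here that probability is at least $\frac23 2^{-N}/|\Omega|$, and the claim follows.
\end{proof}

It remains to choose $p$. We spread a small amount of mass equally over the spheres of radius up to about $\delta n$ around each pattern, and add a uniform background. The resulting estimate is proved in the Supplementary Material.

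\begin{proposition}
\label{prop:funnel}
In the setting of Theorem~\ref{thm:main}, with probability tending to one there is a distribution $p\geq2^{-2n}$ with $\|p-q\|\leq\epsilon/8$ and the following property. For every $S$ with $|S|\leq\kappa n$, the faces on which $p$ has Poincar\'e constant $2^{(\psi+o(1))n}$ have total $q$-probability at least $1-12/n$. The $o(1)$ is uniform in $S$.
\end{proposition}

Apply Proposition~\ref{prop:emulate} to this $p$, with $N=2n$ and accuracy $\epsilon/4$. By Proposition~\ref{prop:hard} and \eqref{eq:cond}, after $2^{(\psi+o(1))n}$ sweeps the left side of \eqref{eq:complete} is at most $\epsilon/2+12/n$. This is less than $\epsilon$ for large $n$, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}
\label{sec:conclusion}

Universal approximation guarantees that a Boltzmann machine can hold all conditionals of its target. We have shown that in general it cannot reach them in subexponential time, although with nothing clamped a suitable machine reaches equilibrium in a linear number of sweeps. Depth, width, and training do not change this. What does change it is making the set of observed units an input of the network, at the price of no longer deriving all answers from one joint distribution over the original units.

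The lower bounds concern inference by equilibration. They show that a machine holding one valid completion needs a long time to produce an independent one. They do not exclude a machine that is reset to a prepared state and computes a completion during its transient, in the manner of a feedforward network. Our upper bounds count sweeps, and the machines attaining them may be exponentially large. We leave open the exact power of $k$ in Theorem~\ref{thm:minimax}, and whether random data sets are the hardest targets when a constant fraction of the units is clamped.

\appendix
\section*{Supplementary Material}

\subsection*{Proof of Proposition~\ref{prop:funnel}}

We take $n$ large and write $A\lesssim B$ for $A\leq n^{O(1)}B$. Let $K=\lceil2^{Rn}\rceil$, and let $r$ be least with $K\binom nr\geq2^n$. Then $r=(\delta+o(1))n<n/2$ and $K\binom nr\lesssim2^n$. Define
\[
w(v)=2^{-n}+\frac1K\sum_{x\colon d(v,x)\leq r}\binom n{d(v,x)}^{-1},\qquad
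p=\Big(1-\frac\epsilon8\Big)q+\frac{\epsilon}{8(r+2)}\,w,
\]
where the sum is over patterns. The measure $w$ has total mass $r+2$ and dominates $q$. So $p$ is a distribution within $\epsilon/8$ of $q$, with $p\geq2^{-2n}$ and $p\leq w\lesssim p$. It suffices to bound the Poincar\'e constant of $w$.

Fix a set $S$ and the face $F$ through a pattern $x^*$. Put $s=|S|$, $m=n-s$, and $h=\lfloor m/2\rfloor$. For a pattern $x$ let $d_x=d_S(x,x^*)$. The \emph{$j$-th sphere of $x$} consists of the $\binom mj$ states of $F$ that differ from $x$ in $j$ coordinates outside $S$. For $j\leq\min\{m,r-d_x\}$, the pattern $x$ contributes to $w$ a mass $W(d_x,j)$, spread uniformly over this sphere, where
\begin{equation}
W(d,j)=\frac{\binom mj}{K\binom n{d+j}}\leq\frac1{K\binom sd},\qquad
\frac{W(d,j)}{W(d,j+1)}=\frac{(j+1)(n-d-j)}{(m-j)(d+j+1)}.
\label{eq:W}
\end{equation}
The inequality follows from Vandermonde's identity. Both $W(d,j)$ and the ratio are nonincreasing in $d$. The ratio exceeds one exactly when $(j+1)(s-d)>(m-j)d$. Hence $W(d,\cdot)$ is unimodal, and $W(0,\cdot)$ is nonincreasing.

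Below we use the Chernoff bound in the form $\Pr(Z\geq\lambda)\leq2^{-\lambda}$, for a binomial variable $Z$ and $\lambda\geq6\,\E Z$.

\paragraph{Ordinary patterns.}
We will single out a set of \emph{ordinary} patterns and a number $1\leq\Gamma\leq2^{(\psi+o(1))n}$ such that every ordinary $x$ satisfies
\begin{equation}
W(d_x,j)\lesssim2^{-s}\ \text{ for all } j,\qquad
W(d_x,j)\lesssim\Gamma\,W(d_x,i)\ \text{ for } j\leq i\leq\min\{h,r-d_x\}.
\label{eq:ordinary}
\end{equation}

\emph{Short cues: $2^s\leq K$.} Here $m\geq2r$. All patterns are ordinary, and
\[
\Gamma=\binom nr\Big/\binom mr=\prod_{j<r}\frac{n-j}{m-j}.
\]
This increases with $s$, and $s\leq(\bar\kappa+o(1))n$, which gives the bound on $\Gamma$. Both parts of \eqref{eq:ordinary} follow from \eqref{eq:W}, since the ratio there is at most $(n-j)/(m-j)$.

\emph{Long cues: $2^s>K$.} This occurs only if $\bar\kappa=R$. Let $d_0$ be least with $K\sum_{d\leq d_0}\binom sd\geq2^s/(n+1)$. Then $d_0\leq\min\{r,s/2\}$, and \eqref{eq:W} gives $W(d_0,j)\lesssim2^{-s}$. We discard $x^*$ if some other pattern has $d_x<d_0$.

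Few patterns are discarded. If they are revealed in order, each is at $d_S$-distance less than $d_0$ from an earlier one with conditional probability at most $1/n$. The same holds in the reverse order. So at most $12K/n$ are discarded, except with probability $2^{1-6K/n}$. A union bound covers all $S$.

If $x^*$ is not discarded, we call all other patterns ordinary, and put
\[
i_0=\min\{h,r-d_0\},\qquad\Gamma=2^m\Big/\binom m{i_0}.
\]
The first part of \eqref{eq:ordinary} holds because $d_x\geq d_0$. Furthermore,
\begin{equation}
W(d_0,i_0)\geq\binom m{i_0}\Big/\Big(K\binom nr\Big)\gtrsim2^{-s}/\Gamma.
\label{eq:neck}
\end{equation}
Monotonicity of the ratio in $d$ and unimodality now give the second part:
\[
\frac{W(d_x,j)}{W(d_x,i)}\leq\frac{W(d_0,j)}{W(d_0,i)}\leq\max\Big\{1,\frac{W(d_0,j)}{W(d_0,i_0)}\Big\}\lesssim\Gamma.
\]
To bound $\Gamma$, define $\delta'\leq\delta$ by $sH(\delta')=s-Rn$. The inequality $\binom sd\geq2^{sH(d/s)}/(s+1)$ shows that $d_0\leq\lceil\delta's\rceil$. By concavity, $\delta'/H(\delta')\leq\delta/H(\delta)$, and so $\delta's\leq\frac{\delta}{1-R}(s-Rn)$. Hence $r-d_0\geq\frac{\delta}{1-R}m-o(n)$. Since $\frac\delta{1-R}<\frac12$ and $m\leq(1-R)n$, we obtain, uniformly in $s$,
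\[
\log_2\Gamma\leq m\Big(1-H\Big(\frac\delta{1-R}\Big)\Big)+o(n)\leq\psi n+o(n).
\]

\paragraph{Counting patterns.}
Given $v\in F$, say that $x$ has \emph{type} $(d,i)$ if $d_x=d$ and $v$ lies on the $i$-th sphere of $x$. For fixed $S$ and $v$, the expected number of patterns of this type is $\mu_{d,i}=K2^{-n}\binom sd\binom mi$. With probability tending to one, the actual number is at most $6\max\{n,\mu_{d,i}\}$ for all of the at most $4^n(n+1)^2$ choices of $S,v,d,i$. Call a type \emph{common} if $\mu_{d,i}\geq n$, and \emph{rare} otherwise. Only $n^{O(1)}$ patterns have rare type. For a common type, \eqref{eq:W} gives
\begin{equation}
\sum_{x\text{ of type }(d,i)}\ \sum_jW(d,j)\lesssim2^{-n}\binom mi.
\label{eq:common}
\end{equation}
Let $w'$ be the part of $w$ on $F$ due to the ordinary patterns and the uniform background. By \eqref{eq:ordinary} and \eqref{eq:common}, $w'(F)\lesssim2^{-s}$.

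\paragraph{Routing the mass.}
Let $f$ be a function on $F$, let $\bar f$ be its uniform average, and put
\[
\Ecal=\sum_{\text{edges }\{u,v\}\subseteq F}\min\{w(u),w(v)\}\,(f(u)-f(v))^2.
\]
We use two facts.
\begin{enumerate}
\item[(a)] Consider a weighted family of geodesics in $F$. If the total weight passing through each state $v$, called its \emph{load}, is $\lesssim\Gamma w(v)$, then the weighted sum of $(f(\text{start})-f(\text{end}))^2$ is $\lesssim\Gamma\Ecal$. This is the Cauchy--Schwarz inequality, since an edge carries at most the load of either endpoint.
\item[(b)] The average of $(f-\bar f)^2$ over $F$, or over any $h$-th sphere, is $\lesssim2^s\Ecal$. This follows from the Efron--Stein inequality on $F$, the bound $w\geq2^{-n}$, and $\binom mh\geq2^m/(m+1)$.
\end{enumerate}

For every ordinary $x$ and every $j$, move the mass $W(d_x,j)$ from the $j$-th to the $h$-th sphere of $x$ along uniformly random radial paths. This puts load $W(d_x,j)/\binom mi$ on each state $v$ of the $i$-th sphere, for $i$ between $j$ and $h$. By \eqref{eq:common}, the patterns of common type put total load $\lesssim2^{-n}\leq w(v)$ on $v$.

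Now let $x$ have rare type $(d,i)$. If $h\leq i\leq j$, its load is at most $1/(K\binom n{d+j})\leq1/(K\binom n{d+i})\leq w(v)$. If $j\leq i\leq h$, put $i'=\min\{i,r-d\}$. Then \eqref{eq:ordinary} gives
\[
\frac{W(d,j)}{\binom mi}\lesssim\Gamma\,\frac{W(d,i')}{\binom m{i'}}=\frac{\Gamma}{K\binom n{d+i'}}\leq\Gamma w(v).
\]
The last step uses the contribution of $x$ to $w(v)$ when $i'=i$, and the background when $d+i'=r$. So (a) applies. Together with (b) and $w'(F)\lesssim2^{-s}$, it yields
\begin{equation}
\sum_{v\in F}w'(v)(f(v)-\bar f)^2\lesssim\Gamma\Ecal.
\label{eq:routed}
\end{equation}
For short cues $w'=w$ on $F$, and we are done.

For long cues we center $f$ at $f(x^*)$ instead. First move a mass $2^{-s}$ from $x^*$ to its $h$-th sphere. The load on the $i$-th sphere is $2^{-s}/\binom mi$. For $i\geq i_0$ this is at most $\Gamma2^{-n}$. For $i\leq i_0$ it is $\lesssim\Gamma w(v)$ by \eqref{eq:neck}, because $W(0,i)\geq W(0,i_0)\geq W(d_0,i_0)$. So (a) and (b) give
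\[
2^{-s}(f(x^*)-\bar f)^2\lesssim\Gamma\Ecal,
\]
and we may replace $\bar f$ by $f(x^*)$ in \eqref{eq:routed}. Finally, move the mass contributed by $x^*$ inwards to $x^*$. Since $W(0,\cdot)$ is nonincreasing, the load is $\lesssim w(v)$. One more use of (a) gives $\sum_{v\in F}w(v)(f(v)-f(x^*))^2\lesssim\Gamma\Ecal$. \qed

\subsection*{Comparison with feedforward networks}

\begin{proof}[Proof of Corollary~\ref{cor:ff}]
\citet{Jus} constructs binary linear codes whose dimension and minimum distance are both proportional to the length. After padding with zeros, they exist for all large $n$. Let $q_n$ be uniform on such a code. Theorem~\ref{thm:modes} applies with the codewords as centers, $r=\Omega(n)$, and $k$ equal to the dimension minus three.

On the other hand, $q_n(\cdot|y)$ is uniform on the solutions of a linear system over $\mathbb F_2$. By Gaussian elimination, a layered Boolean circuit of polynomial size samples it exactly from $(S,y)$ and $n$ fair bits. A sigmoid unit with zero weights and bias is a fair bit, and sigmoid units with large weights approximate AND, OR, and NOT gates arbitrarily well.
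\end{proof}

\subsection*{Mask units}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Let $u\in\cube$ be the state of the additional units. For each cue $(S,y)$ with $q_S(y)>0$, take a copy of the machine of Section~\ref{sec:ladder} for the target $q(\cdot|y)$. Attach it to the visible units outside $S$, and use $J=\lceil\sqrt n\rceil$ in all copies. For every cue, add a gate unit $g_{S,y}$ to the first hidden layer. The first three penalties are
\[
\sum_{S,y}g_{S,y}\big(d(u,1_S)+d(v_S,y)\big),\qquad
1-\sum_{S,y}g_{S,y},\qquad
\sum_{S,y}\sum_x b^{S,y}_{x,1}(1-g_{S,y}).
\]
When the first vanishes at most one gate is active, so the second is nonnegative. They are repaired by switching off all gates, switching on the matching gate, and switching off all $b^{S,y}_{x,1}$, respectively. They are followed by $\Phi_1,\ldots,\Phi_{2J}$, each summed over the copies.

In a legal state, only the gate of the presented cue is active, and all units of the other copies are zero. The remaining copy runs with none of its own visible units clamped. The bound of Section~\ref{sec:ladder} for $k=0$ applies to it.
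\end{proof}

\subsection*{Other energy based models}

The lower bounds do not depend on layers or on pairwise interactions. Take any strictly positive distribution on $N$ finite-valued units, of which $n$ are binary and visible. Let a sweep consist of $N$ steps, each choosing a uniformly random unit and resampling it unless it is clamped. One step is an average of orthogonal projections, so its spectrum lies in $[0,1]$. By the law of total variance, its Dirichlet form on a function $f$ of the visible units is at most $\Ecal_S(f)/N$. Applying \eqref{eq:spectral} with $Nt$ steps gives Proposition~\ref{prop:test} unchanged. Hence the lower bounds of Theorems~\ref{thm:main}--\ref{thm:modes} also hold for fully connected Boltzmann machines, and for arbitrary energy functions sampled one unit at a time.

\end{document}
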